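# Optimizing PageRank takes almost linear time when few edges are free

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the PageRank Optimization problem, $f$ edges of a directed graph of size $m$ can be switched on or off, and the goal is to give a target node the largest (or smallest) possible PageRank. We give a randomized algorithm that comes within a factor $1+\varepsilon$ of the optimum in $(m+f^4)(m/c)^{o(1)}\log^{O(1)}(1/\varepsilon)$ arithmetic operations, where $c>0$ is the zapping probability. This is almost linear in $m$ when $f\le m^{1/4}$ and $c\ge m^{-O(1)}$. The result extends to Markov Decision Processes with $f$ binary decisions and a known bound on the absorption time. It rests on a new way of compressing a non-reversible Markov chain onto a few states.

## 1 Introduction

The PageRank of a webpage is the fraction of time that a random surfer spends on it [BP98]. The surfer follows a uniformly chosen outgoing link, except that with some *zapping* probability $c$ it jumps to a uniformly chosen page. In PageRank Optimization (PRO), one decides which of $f$ *free edges* to activate in order to maximize or minimize the PageRank of a target. A webmaster controls a small part of a very large network, so $f$ is typically much smaller than the size $m$ of the graph.

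Csáji, Jungers and Blondel showed that PRO is a Markov Decision Process (MDP) and is therefore solvable by linear programming [CJB14]. Looking for methods suited to large graphs, Hollanders, Delvenne and Jungers studied Policy Iteration (PI). They proved that it is polynomial when $c$ is fixed, or when all free edges leave the target or one other node [HDJ11]. Building on [Fea10], they also proved that it is exponential once costs $\pm1$ are allowed [HDJ]. PI is now known to be exponential even on deterministic MDPs [ZY26].

*Evaluating* one configuration, on the other hand, has become cheap even for tiny $c$, following the work of Cohen et al. [CKP+17].

**Theorem 1 (Ahmadinejad et al., [AJSS19]).** *Let $B\ge0$ be an $n\times n$ matrix with $m$ non-zero entries and spectral radius less than $s$. Suppose that $s(sI-B)^{-1}$ has $1$-norm and $\infty$-norm at most $K$. Then a linear system in $sI-B$ can be solved with expected relative residual $\eta$ in $(m+n)^{1+o(1)}\log^{O(1)}(K/\eta)$ operations.*

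To our knowledge, no such bound is known for *optimizing* when $c$ is small.

- Value iteration needs about $m/c$ operations [FABG13].
- General interior point methods depend only logarithmically on $c$, but are at least quadratic in the number of nodes [BLL+21].
- Eliminating the uncontrolled nodes with Theorem 1 takes $f$ linear solves, hence $fm^{1+o(1)}$ operations.
- Approximate elimination [CKK+18] multiplies the number of nodes by $1/\delta^2$ to reach accuracy $\delta$.

Our first contribution (Theorem 2) makes the cost of accuracy additive. For a chain with polynomially bounded weights and resistances, we compute the interactions between $t$ arcs and $t$ nodes to within $\delta$ in about $m+t^2/\delta^2+t^3$ operations. The closest earlier result is due to Li and Schild [LS18], who compress *undirected* graphs in almost linear time regardless of the accuracy. We share their idea of a martingale that avoids perturbing influential edges. Their martingale comes from fast sampling of undirected spanning trees, and ours has to be built differently.

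Our second contribution (Theorems 3 and 4) is that polylogarithmically many such compressions solve PRO, and more generally an MDP, to high accuracy. For $f\le m^{1/4}$ and $c\ge m^{-O(1)}$, optimizing PageRank thus costs the same as computing it, up to a factor $m^{o(1)}$.

We count arithmetic operations on real numbers. A factor $X^{o(1)}$ means $O_\gamma(X^\gamma)$ for every fixed $\gamma>0$. "With high probability" means that the failure probability is any prescribed inverse polynomial.

## 2 A Markov chain can be compressed onto a few states in almost linear time

A *circulation* is a non-negative matrix $W$ with $W\mathbf 1=W^T\mathbf 1$ and connected support, on a node set $V$ that contains a root $0$. Loops are allowed. Its Laplacian $L$ is $\mathcal L=\mathrm{diag}(W\mathbf 1)-W$ with the row and column of the root removed. Vectors are extended by zero at the root.

We write $\chi_u$ for a unit vector, $\chi_{ab}=\chi_a-\chi_b$ and $U=(L+L^T)/2$. Energies and resistances are
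$$\mathcal E(g)=g^TLg=\tfrac12\sum_{i,j}W_{ij}(g_i-g_j)^2,\qquad \rho_{ab}=\chi_{ab}^TU^{-1}\chi_{ab}=\max_g\frac{(g_a-g_b)^2}{\mathcal E(g)}.$$
We use two standard facts.

1. $\|U^{1/2}L^{-1}U^{1/2}\|\le1$, because $U^{-1/2}LU^{-1/2}$ is the identity plus a skew-symmetric matrix.
2. *Eliminating* non-root nodes, that is, taking a Schur complement of $L$, gives the Laplacian of a circulation. Its inverse is the corresponding block of $L^{-1}$. The energy of a vector after elimination equals the energy of its extension that is harmonic at the eliminated nodes, whether harmonic for $L$ or for $L^T$.

Suppose we are given $t$ arcs $e=(a,b)$ with $a\ne b$, numbers $0\le y_e\le W_{ab}$, and $t$ nodes $u\neq0$. These nodes, the ends of these arcs and the root are the *terminals*. We want the matrix
$$Y(W)_{e,u}=y_e\,\chi_e^TL^{-1}\chi_u .$$
The pairs $e$ and the numbers $y_e$ stay fixed when $W$ varies.

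The construction has three ingredients. As in [PS14, CKP+17], we repeatedly speed up the chain and sparsify it, here by random moves along short cycles [CGP+18]. Since $Y$ is not linear in $W$, sparsification creates a bias, which we cancel with a polarization identity, in the spirit of the jackknife. Finally, we make the variance small by freezing the few cycles that matter.

**Theorem 2.** *Let $W$ have $m$ arcs and let $0<\delta<1$. Let $\Gamma$ be a known upper bound on $m+t^2/\delta^2$, on the total weight of $W$, and on $\rho_{i0}$ for every terminal $i$. Then, with high probability, all entries of $Y(W)$ can be computed to within $\delta$ in $(m+t^2/\delta^2)\,\Gamma^{o(1)}+O(t^3)$ operations.*

### 2.1 Few cycles matter

An *alternating cycle* $C$ is a sequence of distinct arcs $(i_1,j_1),(i_2,j_1),(i_2,j_2),\dots,(i_1,j_r)$. Given $w>0$, at most the smallest weight on $C$, let $D_C$ have entries $+w$ and $-w$ alternately on these arcs. Its rows and columns sum to zero, so adding $\pm D_C$ to $W$ preserves all degrees. For the same reason,
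$$|h^TD_Cg|\le w\,|C|\operatorname{osc}_C(h)\operatorname{osc}_C(g),\qquad\text{and}\qquad \operatorname{osc}_C(g)^2\le|C|\sum_{(i,j)\in C}(g_i-g_j)^2, \tag{1}$$
where $\operatorname{osc}_C$ is the maximum minus the minimum over the nodes of $C$.

The next lemma bounds the total first-order effect of such moves. It is a Littlewood–Paley type estimate, related to the localization of undirected electrical flows [SRS18].

**Lemma 1.** *Let $W$ be any circulation, with total weight $Z$. Let $h=L^{-T}\chi_{ab}$ and $g=L^{-1}\chi_u$. For any arc-disjoint alternating cycles of length at most $\ell$,*
$$\sum_C|h^TD_Cg|\le 2\ell^2\,(\chi_{ab}^TL^{-1}\chi_{ab})\,\big(3+4\ln(1+Zg_u)\big).$$

*Proof.* We have $\mathcal Lg=\chi_u-\chi_0$, and $\mathcal L^Th$ vanishes outside $\{a,b\}$. Divide $h$ by $h_a-h_b=\chi_{ab}^TL^{-1}\chi_{ab}$ and add a constant, so that $h_a=1$ and $h_b=0$. The maximum principle gives $0\le h\le1$ and $0\le g\le g_u$.

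For a convex function $\phi$, let $B_{ij}=\phi(g_j)-\phi(g_i)-\phi'(g_i)(g_j-g_i)\ge0$. Then
$$(\mathcal L\phi(g))_i=\phi'(g_i)(\mathcal Lg)_i-\sum_jW_{ij}B_{ij}, \tag{2}$$
and the left-hand side sums to zero over $i$.

First take $\phi(z)=|z-g_a|$. By (2), the positive entries of $\mathcal L\phi(g)$ sum to at most $2$, so its negative entries sum to at least $-2$. Multiply the identity
$$\sum_iW_{ij}(h_i-h_j)^2=2h_j(\mathcal L^Th)_j-(\mathcal L^Th^2)_j$$
by $\phi(g_j)$ and sum over $j$. The first term on the right contributes nothing, since $\phi(g_a)=h_b=0$. The second contributes $-(h^2)^T\mathcal L\phi(g)\le2$. With $\psi=|g-g_a|+1/Z$, we obtain
$$\sum_{i,j}W_{ij}\,\psi_j\,(h_i-h_j)^2\le3. \tag{3}$$

Next take $\phi''(z)=1/(|z-g_a|+1/Z)$ and $\phi'(g_a)=0$. Then $|\phi'|\le\ln(1+Zg_u)$ on the range of $g$, and $B_{ij}\ge(g_i-g_j)^2/(2\max(\psi_i,\psi_j))$. Summing (2) over $i$ gives
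$$\sum_{i,j}W_{ij}\frac{(g_i-g_j)^2}{\max(\psi_i,\psi_j)}\le4\ln(1+Zg_u). \tag{4}$$

Let $\omega_C$ be the contribution of the arcs of $C$ to the sums in (3) and (4). Put $\Psi=\max_C\psi$, $\alpha=\operatorname{osc}_C(h)\le1$ and $\beta=\operatorname{osc}_C(g)$. By (1), $w\beta^2/\Psi\le\ell\omega_C$.

If $\beta\ge\Psi/2$, then $\alpha\beta\le2\beta^2/\Psi$. Otherwise $\psi\ge\Psi/2$ on $C$, so $w\Psi\alpha^2\le2\ell\omega_C$, and we use $2\alpha\beta\le\Psi\alpha^2+\beta^2/\Psi$. In both cases $w\alpha\beta\le2\ell\omega_C$. Hence $|h^TD_Cg|\le2\ell^2\omega_C$, and we sum over $C$. ∎

### 2.2 Speeding up the chain

Fix $0<\gamma\le1/30$ and set
$$\ell=\lceil\Gamma^\gamma\rceil,\qquad k=\lceil10/\gamma\rceil,\qquad s=t^2/\delta^2.$$
In the rest of this section, constants may depend on $\gamma$, and $\tilde O$ hides powers of $\log\Gamma$. We may assume that $\Gamma$ exceeds a large constant.

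A *network* is a weighted acyclic graph with one source and one sink for each $i\in V$, and with inner nodes at which flow is conserved. Source $i$ emits as much as sink $i$ receives. Its *transfer matrix* records how much flow goes from source $i$ to sink $j$ when every node splits its flow in proportion to the outgoing weights. *Gluing* each source to its sink gives a circulation, and eliminating the inner nodes from it gives the transfer matrix.

Given $W$, we build a network as follows. For every arc $(i,j)$ and every $0\le p<\ell$, draw an arc of weight $W_{ij}/\ell$ from $(i,p)$ to $(j,p+1)$. The tail stands for source $i$ if $p=0$ or $i$ is a terminal. The head stands for sink $j$ if $p+1=\ell$ or $j$ is a terminal. Let $W'$ be the transfer matrix. It may be dense, and we never write it down.

**Lemma 2.** *We have $Y(W')=Y(W)$. Passing from $W$ to $W'$ keeps the degrees of the terminals, divides all other degrees by $\ell$, and does not increase resistances between terminals.*

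*Proof.* The degrees are read from the construction. A vector that is harmonic for $L$ outside the terminals, copied to all layers, is harmonic outside the terminals in the glued network, with the same Laplacian values at the terminals. So $W$ and $W'$ have the same Schur complement on the terminals, which determines $Y$.

Given $g$ on $V$, extend it harmonically to the glued network, and let $\bar g_i$ be the average of the extension over the $\ell$ copies of $i$. Then $\bar g=g$ on the terminals, and $\mathcal E_{W'}(g)\ge\mathcal E_W(\bar g)$ by convexity. This proves the claim on resistances. ∎

We will apply Lemma 2 at each of $k$ levels, replacing $W'$ each time by sparse matrices. For a matrix $\Delta$, put $\|\Delta\|_*=\|U'^{-1/2}\Delta U'^{-1/2}\|$, where $U'$ belongs to $W'$ and the root is omitted. A circulation $\hat W$ is *close* if it has the degrees of $W'$ and $\|\hat W-W'\|_*\le1/\ell$. Averages of close circulations are close.

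Passing to a close circulation multiplies resistances by at most $(1-1/\ell)^{-1}$, hence by at most $2$ over all $k$ levels. Initially $y_e\rho_e\le2$. So every circulation on $V$ that occurs below has total weight at most $\Gamma$ and satisfies
$$y_e\rho_e\le4,\qquad\rho_{i0}\le2\Gamma\quad\text{for all terminals } i. \tag{5}$$

### 2.3 Removing the bias

Given $W_1,\dots,W_k$ and a non-empty $S\subseteq\{1,\dots,k\}$, let $W_S$ be the average of the $W_d$ with $d\in S$. Define
$$F(W_1,\dots,W_k)=\sum_Sc_S\,Y(W_S),\qquad c_S=(-1)^{k-|S|}\,|S|^k/k!\,.$$

**Lemma 3.** *There is a function $P(W_1,\dots,W_k)$, affine in each argument separately, with $P(W',\dots,W')=Y(W')$ and the following property. At close arguments, the entries of $F-P$ are $O(\Gamma^{-9})$. So are their derivatives with respect to any $W_d$ in a degree-preserving direction $\Delta$ with $\|\Delta\|_*\le1$.*

*Proof.* Let $L'$ be the Laplacian of $W'$. For close $\hat W$,
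$$Y(\hat W)_{e,u}=\sum_{j\ge0}y_e\,\chi_e^T\big(L'^{-1}(\hat W-W')\big)^jL'^{-1}\chi_u .$$
By Fact 1 and (5), the $j$-th term is at most $y_e\sqrt{\rho_e\rho_{u0}}\,\ell^{-j}\le3\Gamma\ell^{-j}$ in absolute value. Its derivative in direction $\Delta$ is at most $3\Gamma j\ell^{1-j}$. Let $p(\hat W)$ be the sum of the terms with $j\le k$, and let $P=\sum_Sc_S\,p(W_S)$. The error bounds follow from $\ell^k\ge\Gamma^{10}$.

The polynomial $\hat p(X,z)=z^kp(X/z)$ is homogeneous of degree $k$, and
$$P=\frac1{k!}\sum_S(-1)^{k-|S|}\,\hat p\Big(\sum_{d\in S}(W_d,1)\Big).$$
By the polarization identity, this is the symmetric $k$-linear form of $\hat p$ evaluated at $(W_1,1),\dots,(W_k,1)$. It is therefore affine in each $W_d$, and it equals $p(W')=Y(W')$ when all arguments are $W'$. ∎

Thus $P$ is a martingale under zero-mean changes of one argument at a time. This holds even if each change is chosen after inspecting all the arguments.

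### 2.4 Sparsifying the chain

**Lemma 4.** *If $W$ has $O(\ell^{13}(m+s))$ arcs, then with high probability $\tilde O(\ell^{42}(m+s))$ operations produce close circulations $W_1,\dots,W_k$, each with at most $\ell^{13}(2|V|+s)$ arcs, such that every entry of $F(W_1,\dots,W_k)-Y(W)$ is $\tilde O(\delta/\sqrt\ell)$.*

The proof uses three known results.

- In a weighted undirected graph on $\nu$ nodes, one can find in near-linear expected time a *spanner*: a subgraph with $O(\nu\log\nu)$ edges that preserves distances up to a factor $O(\log\nu)$ [BS07]. Its use in step 1 below follows [Kou14].
- In an undirected graph on $\nu$ nodes, one can find in almost linear time edge-disjoint cycles of length $\nu^{o(1)}$ that cover all but $\nu^{1+o(1)}$ edges [CGP+18].
- For $\nu\times\nu$ matrices $N_C$ and independent random signs, $\Pr(\|\sum\pm N_C\|\ge z)\le2\nu e^{-z^2/2\sigma^2}$, where $\sigma^2$ is the larger of $\|\sum N_CN_C^T\|$ and $\|\sum N_C^TN_C\|$ [Tro12].

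*Proof.* Start from the network of Section 2.2. Replace the arcs leaving each inner node by a balanced binary tree, so that inner nodes have out-degree at most two. Give the nodes ranks that increase along arcs, with the sources at rank $0$ and the sinks at rank $q=\tilde O(\ell)$. Make $k$ copies, and let $W_d$ always denote the current transfer matrix of copy $d$.

**The algorithm.** We treat the copies one after the other. In each copy we treat the ranks $r=1,\dots,q$ in order. When rank $r$ is reached, all inner nodes of lower rank have been eliminated. The arcs entering rank $r$ therefore leave sources and form a bipartite graph. Let $m_r$ be their number and let $\nu$ be the current number of nodes of the copy. While $m_r>\ell^{13}(\nu+s)$, we perform a *round*.

1. Give each of these arcs the inverse of its weight as length. Successively set aside $\ell^{12}$ spanners of the bipartite graph.
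2. Cover all but $\ell\nu$ of the remaining arcs by disjoint cycles of length at most $\ell$. These cycles are alternating. Define $D_C$ using the smallest weight on $C$.
3. Let $G_C$ be the $t\times t$ derivative of $F$ when the arc weights of this copy move in direction $D_C$. Estimate $\|G_C\|_F$ up to a factor $2$ and an additive error $\Gamma^{-9}$. *Freeze* $C$ if the estimate exceeds $\theta=\delta^2/\ell^5$.
4. For every cycle that is not frozen, add $\pm D_C$ with an independent random sign.

When $m_r$ is small enough and $r<q$, we eliminate the nodes of rank $r$ exactly and merge parallel arcs. Each arc that entered them becomes at most two arcs, and $W_d$ does not change. Hence every network has $\tilde O(\ell^{28}(m+s))\le\Gamma^2$ arcs. At rank $q$ we have $\nu=2|V|$, which gives the stated output size.

Step 4 preserves all degrees, and it does not affect how flow is routed onward from rank $r$. It therefore changes $W_d$ by exactly $\sum_C\pm\Delta_C$, where $\Delta_C$ depends linearly on $D_C$.

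We prove the next three claims together, by induction over the rounds. Each holds with high probability.

**There are $\tilde O(\ell^2)$ rounds.** For a set $S$, take the union of the copies in $S$, with common sources and sinks and with weights divided by $|S|$, and glue it. This circulation has total weight at most $q\Gamma$. Eliminating its inner nodes gives $W_S$, so its matrix $Y$ is $Y(W_S)$.

If the current copy belongs to $S$, the derivative of $Y(W_S)_{e,u}$ along $C$ is $y_eh^TD_Cg/|S|$, with $h$ and $g$ as in Lemma 1 for this circulation. Otherwise it is zero. Facts 1 and 2 and (5) give $y_e\chi_e^TL^{-1}\chi_e\le4$ and $g_u\le2\Gamma$. So Lemma 1 yields
$$\sum_C|(G_C)_{e,u}|=\tilde O(\ell^2)\quad\text{for all } e,u. \tag{6}$$

Consequently at most $\tilde O(t^2\ell^2/\theta)=\tilde O(\ell^7s)$ cycles are frozen. The cycles cover at least $m_r/2$ arcs, so at least $m_r/(4\ell)$ cycles are not frozen. Each of them loses an arc with probability at least $1/2$. By Chernoff's bound, the round removes at least $m_r/(16\ell)$ arcs. Each rank thus takes $\tilde O(\ell)$ rounds.

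**The copies stay close.** Let $\mathcal E$ and $U$ refer to the current glued copy, and let $\mathcal E_C$ be the part of the energy carried by $C$. The ends of an arc of weight $x$ on a cycle are joined by $\ell^{12}$ arc-disjoint paths of length $\tilde O(1/x)$. Cauchy–Schwarz along these paths gives $\mathcal E_C\le\tilde O(\ell^{-11})\,\mathcal E$. By (1),
$$(h^TD_Cg)^2\le4\ell^4\,\mathcal E_C(h)\,\mathcal E_C(g)\le\tilde O(\ell^{-7})\,\mathcal E_C(h)\,\mathcal E(g)$$
for all $h,g$, and the same bound holds with $\mathcal E(h)\mathcal E_C(g)$ on the right. Since $\sum_C\mathcal E_C\le\mathcal E$, the matrices $N_C=U^{-1/2}D_CU^{-1/2}$ have $\sigma^2=\tilde O(\ell^{-7})$. Therefore
$$\Big|h^T\sum_C\pm D_C\,g\Big|\le\tilde O(\ell^{-7/2})\sqrt{\mathcal E(h)\,\mathcal E(g)}\quad\text{for all } h,g.$$

Now take $h$ and $g$ on $V$. Extend $g$ harmonically for the Laplacian of the glued copy, and $h$ harmonically for its transpose. The left-hand side becomes the change in $h^TW_dg$. By Fact 2, the energies become those of $W_d$, which are at most twice those of $W'$.

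So a round changes $W_d$ by $\tilde O(\ell^{-7/2})$ in $\|\cdot\|_*$. All rounds together change it by $\tilde O(\ell^{-3/2})\le1/\ell$. The same computation gives $\|\Delta_C\|_*\le1$.

**Step 3 can be implemented.** For independent random sign vectors $\alpha,\beta$, the variable $(\alpha^TG_C\beta)^2$ has mean $\|G_C\|_F^2$ and second moment at most $9\|G_C\|_F^4$. A median of means over $O(\log\Gamma)$ trials thus suffices.

One trial serves all cycles at once. In each glued union, we compute $h=L^{-T}\sum_e\alpha_ey_e\chi_e$ and $g=L^{-1}\sum_u\beta_u\chi_u$, and then we evaluate every $h^TD_Cg$.

These Laplacians may be ill-conditioned, so we apply Theorem 1 to $L+\eta I$, where $\eta$ is a sufficiently high power of $1/\Gamma$. The resulting error $z$ in $g$ satisfies $(L+\eta I)z=\eta g$, whence $\mathcal E(z)\le\eta\|g\|^2$. The same holds for $h$. Both vectors are bounded by $\Gamma^{O(1)}$, by (5) and the maximum principle. By (1), the effect on the estimates is below $\Gamma^{-9}$.

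**Accuracy and cost.** By Lemma 3, a round changes $P$ by exactly $\sum_C\pm\tilde G_C$, the sum being over the cycles that are not frozen. Here $\tilde G_C=G_C+O(\Gamma^{-9})$ entrywise, and $\tilde G_C$ is determined before the signs are drawn. For these cycles, all entries of $\tilde G_C$ are $O(\theta)$. By (6),
$$\sum_C(\tilde G_C)_{e,u}^2=\tilde O(\theta\ell^2).$$

Stop the process as soon as one of the events above fails. Each entry of $P$ is then a martingale in the individual signs, and its squared increments sum to $\tilde O(\theta\ell^4)=\tilde O(\delta^2/\ell)$. By the Azuma–Hoeffding inequality, it ends within $\tilde O(\delta/\sqrt\ell)$ of its initial value, which is the corresponding entry of $Y(W')=Y(W)$. Lemma 3 transfers this bound to $F$.

Finally, a round costs $\tilde O(\ell^{12})$ operations per arc. Multiplying by the numbers of arcs and rounds gives the stated cost. ∎

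*Proof of Theorem 2.* Apply Lemma 4 to $W$, then to each of the $2^k-1$ matrices $W_S$, and so on to depth $k$. The size hypothesis of Lemma 4 holds at every level, because its output size does not depend on its input size. The number of calls and the coefficients $c_S$ are constants. So $Y(W)$ is a known linear combination of the values of $Y$ at the leaves, up to an error $\tilde O(\delta/\sqrt\ell)\le\delta/2$.

At a leaf, the non-terminals have total degree at most $\Gamma\ell^{-k}\le\Gamma^{-9}$. The Schur complement on the terminals therefore differs by at most $\Gamma^{-9}$ in norm from the terminal block of $L$. By (5), its inverse has norm $O(t\Gamma)$. Inverting the terminal block takes $O(t^3)$ operations and gives $Y$ with error $O(\Gamma\cdot t^2\Gamma^2\cdot\Gamma^{-9})=o(\delta)$. Since $\gamma$ was arbitrary, the theorem follows. ∎

## 3 Is optimizing PageRank harder than computing it?

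Consider a total-cost MDP with an absorbing, cost-free target $0$. Every other node has a cost in $[-1,1]$. At each of $f$ *controlled* nodes, a policy selects one of two outgoing arcs. The remaining *chance* nodes have fixed transition probabilities. Let $m$ be the number of arcs. Let $H$ be a known bound on the expected time to reach $0$, from every node and under every policy.

Any MDP with costs in $[-1,1]$ whose policies all reach the target takes this form once its choices are replaced by binary trees. Then $f$ is the number of actions minus the number of states, and absorption times grow by a factor $O(\log m)$. Discounted MDPs are a special case.

The idea is to alternate between a compressed problem, on which we make progress, and the full problem, on which we correct the compression errors. An accuracy of order $1/f$ is enough for this.

**Theorem 3.** *For such an MDP and $0<\varepsilon<1/2$, a policy whose expected cost is within $\varepsilon$ of the optimum from every node can be found, with high probability, in $(m+f^4)(mH)^{o(1)}\log^{O(1)}(1/\varepsilon)$ operations.*

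We observe the process only at controlled nodes. Let $N=2f$. For a controlled arc $e$ leaving $i$, let $q_e$ be the sub-probability distribution of the next controlled node visited. Let $\bar c_e\in[-H,H]$ be the expected cost until that visit or until absorption. Let $A$ and $J$ be the $N\times f$ matrices whose rows indexed by $e$ are $\chi_i-q_e$ and $\chi_i$, respectively.

For arc costs $c$, a policy $\pi$ has value $v^\pi=A_\pi^{-1}c_\pi$. Here $A_\pi^{-1}$ is non-negative with row sums at most $H$. Hence $Av\le c$ implies
$$0\le v^\pi-v=A_\pi^{-1}(c-Av)_\pi\quad\text{for every }\pi. \tag{7}$$

For $x>0$ in $\mathbb R^N$, put $X=\mathrm{diag}(x)$, $K=J^TXA$ and $M=XAK^{-1}$. Note that $J^TM=I$.

A product by $A$ or $A^T$ amounts to a linear solve in the chain stopped at the controlled nodes. A product by $K^{-1}$ or $K^{-T}$ amounts to a solve in the chain that selects arcs in proportion to $x$. Theorem 1 applies to both. In Lemmas 5 to 7, all vectors and all these matrices have norm $(mH)^{O(1)}$, and we compute the products up to a sufficiently high power of $1/(mH)$. The margins in the inequalities absorb these errors.

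**Lemma 5.** *Suppose that the entries of $A^Tx$ lie in $[1/2,2]$ and that $x\ge(mH)^{-O(1)}$. Then $(m+f^4)(mH)^{o(1)}$ operations give, with high probability, a matrix $\tilde M$ with $J^T\tilde M=I$ whose entries are within $1/(1000N)$ of those of $M$.*

*Proof.* Send flow $x_e$ along each controlled arc, and inject $1/(8m)$ at each chance node. Compute the resulting flows $d_i$ through the chance nodes, stopping at the controlled nodes and at $0$. Give a chance arc of probability $p_{ij}$ the weight $d_ip_{ij}$.

Even though the $d_i$ are only approximate, outflow exceeds inflow at every chance node, and it does so by at least $1/4$ at every controlled node. Supplying these differences by arcs from $0$ gives an exact circulation. Its total weight is $(mH)^{O(1)}$. Controlled nodes have resistance at most $8$ to the root, so the heads of controlled arcs have resistance $(mH)^{O(1)}$.

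Let $\hat v$ be the harmonic extension of $v\in\mathbb R^f$ to the chance nodes. Then $(Av)_e=\chi_e^T\hat v$, while $L\hat v$ equals $Kv$ at the controlled nodes and zero elsewhere. Hence $M_{e,u}=x_e\chi_e^TL^{-1}\chi_u$.

Apply Theorem 2 with $t=f$ and $\delta=1/(1000N)$, using one arc from each controlled node. Obtain the other rows from $J^T\tilde M=I$. ∎

Given costs $c$ and a pair $(x,v)$ with $x>0$, let $\sigma=X(c-Av)$. Call the pair *$\mu$-good* if $\sigma\ge\mu\mathbf 1$ and $\mathbf 1^T\sigma\le16N\mu$. This is a wide neighborhood of the central path of linear programming.

**Lemma 6.** *Let $(x,v)$ be $\mu$-good, with $x$ as in Lemma 5, and let $\mu'\in\{\mu/2,2\mu\}$. Within the cost of Lemma 5, we can find $(x^+,v^+)$ such that*
$$A^Tx^+=A^Tx,\qquad x^+\ge x/10,\qquad\sigma^+\ge1.5\,\mu'\mathbf 1,\qquad\mathbf 1^T\sigma^+\le8N\mu'.$$

*Proof.* Rescale the costs so that $\mu=1$, and compute $\tilde M$. Write $\tilde\sigma=\sigma-\tilde My$, and apply the damped Newton method from $y=0$ to
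$$\Phi(y)=\sum_e\Big(\frac{\tilde\sigma_e}{2.5\mu'}-\ln\tilde\sigma_e\Big).$$
Each term is bounded below by a constant, and $\Phi(0)=O(N)$. As long as the Newton decrement exceeds $1/5$, a step decreases this self-concordant function by a constant [NN94]. So the decrement is at most $1/5$ after $O(N)$ steps, which cost $O(f^4)$ in total.

Let $z$ be the Newton direction at that point, and put
$$\tilde\xi_e=\frac{2.5\mu'}{\tilde\sigma_e}\Big(1+\frac{(\tilde Mz)_e}{\tilde\sigma_e}\Big).$$
The Newton equation and the bound on the decrement give
$$\tilde M^T(\tilde\xi-\mathbf 1)=0,\qquad2\mu'\le\tilde\xi_e\tilde\sigma_e\le3\mu'.$$
In particular, $\tilde\xi-\mathbf 1$ is orthogonal to $\tilde\sigma-\sigma$, so
$$\tilde\xi^T\sigma+\mathbf 1^T\tilde\sigma=\tilde\xi^T\tilde\sigma+\mathbf 1^T\sigma\le22N. \tag{8}$$
It follows that $\|\tilde\xi-\mathbf 1\|_1\le23N$. Since $y=J^T(\sigma-\tilde\sigma)$, we also have $\|y\|_1\le38N$.

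On the full problem, compute $r=M^T(\tilde\xi-\mathbf 1)$. It equals $(M-\tilde M)^T(\tilde\xi-\mathbf 1)$, so $\|r\|_\infty\le0.023$. Set
$$\xi=\mathbf 1+\tfrac78(\tilde\xi-\mathbf 1-Jr),\qquad x^+=X\xi,\qquad v^+=v+\tfrac78K^{-1}y .$$
Then $M^T(\xi-\mathbf 1)=0$, which says that $A^Tx^+=A^Tx$. Moreover $\sigma^+_e=\xi_e\zeta_e$, where $\zeta=\sigma-\frac78My$. Entrywise,
$$\big|\xi-\tfrac78\tilde\xi-\tfrac18\mathbf 1\big|\le0.021,\qquad\big|\zeta-\tfrac78\tilde\sigma-\tfrac18\sigma\big|\le0.034 .$$
Thus $\xi\ge\frac78\tilde\xi+0.1$ and $\zeta\ge\frac78\tilde\sigma$. This gives $x^+\ge x/10$ and $\sigma^+\ge1.5\mu'\mathbf 1$.

Finally, $\xi-\mathbf 1$ is orthogonal to $\zeta-\sigma$. Together with (8), this gives
$$\xi^T\zeta=\xi^T\sigma+\mathbf 1^T\zeta-\mathbf 1^T\sigma\le\tfrac78\tilde\xi^T\tilde\sigma+\tfrac18\mathbf 1^T\sigma+0.4N\le8N\mu',$$
where we used $\mu'\ge1/2$. ∎

**Lemma 7.** *For any arc costs with $\|c\|_\infty\le1$, we can find with high probability, in $(m+f^4)(mH)^{o(1)}$ operations, a vector $v$ and a policy $\pi$ such that $Av\le c$ and $v^\pi-v\le1/8$.*

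*Proof.* Let $x^0$ be the flow of the uniformly randomized policy with one unit injected at each controlled node. Then $A^Tx^0=\mathbf 1$ and $x^0\ge1/2$. For the artificial costs $1/x^0_e$, the pair $(x^0,0)$ is $1$-good.

Double $\mu$ with Lemma 6 until $\mu\ge32fH$, and then replace the artificial costs by $c$. Since $x_e\le2fH$, this changes each $\sigma_e$ by at most $8fH\le\mu/4$, so the pair remains good. Now halve $\mu$ until $\mu\le1/(512NH)$. There are $O(\log(mH))$ calls in all, so $x\ge(mH)^{-O(1)}$ throughout.

At each controlled node, let $\pi$ select the arc with the larger $x_e$. This arc has $x_e\ge1/4$, so $(c-Av)_e\le64N\mu$. By (7), $v^\pi-v\le64N\mu H\le1/8$. ∎

*Proof of Theorem 3.* We use the usual refinement by shifted costs (see, e.g., [GST26]). We maintain $v$ and $\pi$ such that $Av\le\bar c$ and $v^\pi-v\le\alpha$. To start, compute a lower estimate of $\bar c$ with error at most $1/2$, divide it by $2H$, and apply Lemma 7. This gives $\alpha=H$.

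To halve $\alpha$, let $s=\bar c-Av\ge0$. Compute $\hat s\ge0$ with $s-\alpha/(4H)\le\hat s\le s$, and put $c=\min(\hat s,2\alpha)$. After rescaling, Lemma 7 gives $w$ with $Aw\le c$ and a policy $\pi'$ whose value for the costs $c$ is at most $w+\alpha/4$.

Applying (7) to $\pi$ shows that $w\le\alpha$. The value of $\pi'$ is therefore below $2\alpha$. Since $c\ge0$, the policy $\pi'$ uses no truncated arc, so its value for the costs $s$ is at most $w+\alpha/2$. Hence $v+w$ and $\pi'$ satisfy the invariant with $\alpha/2$.

After $O(\log(H/\varepsilon))$ steps, (7) shows that the policy is $\varepsilon$-optimal at every controlled node. The loss at a chance node is an average of these losses and zero. ∎

We now return to PRO, where $m$ counts nodes and edges. We follow the usual conventions: a page without outgoing edges always zaps, and a page whose outgoing edges are all free keeps at least one of them.

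**Theorem 4.** *Consider a PRO instance with $f$ free edges and zapping probability $c>0$, and let $0<\varepsilon<1/2$. With high probability, a configuration whose PageRank is within a factor $1+\varepsilon$ of the maximum, or of the minimum, can be found in*
$$(m+f^4)\,(m/c)^{o(1)}\log^{O(1)}(1/\varepsilon)$$
*operations. Without zapping, the same holds with $1/c$ replaced by any known bound on the expected hitting times of the target over all configurations.*

*Proof.* We use the gadget of [CJB14]. Each page has cost $1$. It leads with probability $c$ to a hub, which selects a uniform page. Otherwise it leads to an auxiliary node, which draws one of the page's edges uniformly.

A fixed edge leads to its head. A free edge leads to a controlled node, which either continues to the head (activation) or returns to the auxiliary node (deactivation). If all edges of a page are free, a single edge is optimal by the Bellman equation, and a binary tree of controlled nodes selects it. All added nodes have cost $0$, and arcs entering the target page are redirected to the absorbing node $0$.

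This MDP has $O(m)$ arcs and at most $f$ controlled nodes. One step of the surfer takes $O(m)$ steps of the MDP in expectation, and the surfer hits the target after at most $m/c$ steps in expectation. So $H=O(m^2/c)$. Without zapping, $H$ is $O(m)$ times the given bound.

The value of the target page is its expected return time, which is the inverse of its PageRank. It is at least $1$, so the additive error in Theorem 3 is also a relative error. To minimize the PageRank, give the pages cost $-1$. ∎

Theorem 4 has clear limits. It concerns a new algorithm rather than PI, it returns a near-optimal rather than an exactly optimal configuration, and its constants are too large for practical use. The bound is almost linear up to $f=m^{1/4}$ and improves on $f$ linear solves up to about $f=m^{1/3}$. We do not know whether almost linear time is possible for all $f$.
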